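# A Constructive Criterion and a Subcubic Test for Markov Inclusion of MAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximal ancestral graphs (MAGs) describe the conditional independencies of causal systems with latent and selection variables. Wienöbst, Bannach and Liśkiewicz [UAI 2022] gave a constructive criterion for two MAGs to encode the same independencies, together with an $O(n^3)$ test. We extend both results to *Markov inclusion*: does every independence of a MAG $H$ hold in a second graph $G$? The graph $G$ may have other adjacencies, additional latent vertices and directed cycles. We show that inclusion fails exactly if $G$ contains a walk of a simple form that generalizes discriminating paths. This leads to a deterministic $O(n^3)$ test and to a randomized test with runtime $O(n^{(3+\omega)/2+\varepsilon})$, which gives $O(n^{2.69})$. The best previous bounds for inclusion known to us are $O(n^4)$ and, with randomization, $O(n^{\omega+1})$. We also show that the problem is at least as hard as triangle detection.

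## 1 INTRODUCTION

A causal graph implies conditional independencies (CIs) among its variables. If some variables are unobserved or govern the selection of the sample, the CIs among the others are represented by a maximal ancestral graph [Richardson and Spirtes, 2002]. Different MAGs can represent the same CIs, in which case they are *Markov equivalent*. Wienöbst et al. [2022] characterized this relation by their *constructive-SRC* and derived a test that runs in time $O(n^3)$ on graphs with $n$ vertices.

Equivalence is the symmetric part of a more informative relation. Write $\mathcal I(G)$ for the set of CIs encoded by $G$. The *inclusion problem* asks whether $\mathcal I(H)\subseteq\mathcal I(G)$. It arises when one checks whether two models are nested, or whether a proposed MAG asserts only CIs that follow from a given DAG with latent variables. Two inclusion tests decide equivalence. The criteria for equivalence, on the other hand, compare edge marks on a common skeleton, and they do not decide inclusion when the skeletons differ.

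Our main contribution is a constructive criterion for inclusion (Theorem 4.6). For a MAG $H$ without undirected edges it reads as follows.

> Inclusion fails if, and only if, two vertices $x,y$ that are nonadjacent in $H$ are joined in $G$ by a walk on which every collider is an $H$-parent of $y$ and no non-collider is an $H$-ancestor of $x$ or $y$.

Searching for such a walk separately for each pair would cost $O(n^4)$. We show that one search per vertex and a counting step suffice. Thus the cubic bound of Wienöbst et al. [2022] holds for the more general problem. We then go below cubic time. In the following table, $\omega<2.372$ is the matrix multiplication exponent [Alman et al., 2025].

| Source | Problem | Runtime |
|---|---|---|
| Wienöbst et al. [2022] | equivalence | $O(n^3)$ |
| via Sadeghi and Lauritzen [2014] | inclusion | $O(n^4)$ |
| van Ommen [2024] | inclusion, no undirected edges | $O(n^{\omega+1})$, randomized |
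| **Theorem 5.1** | inclusion | $O(n^3)$ |
| **Theorem 6.1** | inclusion | $O(n^{(3+\omega)/2+\varepsilon})$, randomized |

Only $H$ has to be a MAG. In particular, a DAG with latent variables can be used as $G$ without being converted first.

## 2 PRELIMINARIES

A *mixed graph* has edges of the types $a\to b$, $a\leftrightarrow b$ and $a-b$. Each edge carries a *mark*, a tail or an arrowhead, at each end. Loops and identical parallel edges are excluded. We write $An_G(Z)$ for the set of vertices with a directed path, possibly empty, to $Z$.

A *walk* may repeat vertices and edges, so we distinguish its *positions* from the vertices at these positions. An inner position is a *collider* if both of its edges have an arrowhead there, and a *non-collider* otherwise. It is *open given $Z$* if it is a collider in $Z$ or a non-collider outside $Z$. A walk is open given $Z$ if all its inner positions are.

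Distinct vertices $u,v\notin Z$ are *$m$-separated* by $Z$ if no walk between them is open given $Z$. For the input graphs considered below, this is the standard walk form of $m$-separation (cf. [Koster, 2002]). Two vertices are *collider connected* if they are joined by a path whose inner vertices are all colliders. A walk of this kind between distinct vertices can be shortened to such a path.

**Ancestral Graphs.** Let $H$ be a mixed graph on $V$. The set $Ant(v)$ consists of $v$ and all vertices with a path to $v$ in $H$ whose edges are undirected or directed towards $v$. The symbol $Ant$ *always refers to $H$*, and for several arguments it denotes the union. A set $A$ is *anterior* if $Ant(A)=A$. The graph $H$ is *ancestral* if it has no arrowhead at an endpoint of an undirected edge and

**(P1)** if an edge between $u$ and $v$ has an arrowhead at $v$, then $v\notin Ant(u)$.

It is a *MAG* if, moreover, any two nonadjacent vertices are $m$-separated by some set.

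**Fact 2.1** ([Richardson and Spirtes, 2002, Theorem 3.18]). *Let $H$ be ancestral, let $u,v\notin Z$ be distinct, and let $A=Ant(\{u,v\}\cup Z)$. Form the undirected graph on $A$ that joins the pairs which are collider connected in $H[A]$. Then $Z$ $m$-separates $u$ and $v$ in $H$ if, and only if, it separates them in this undirected graph.*

For a MAG $H$, this gives:

**(P2)** Nonadjacent vertices $x,y$ are not collider connected in $H[Ant(x,y)]$, and they are $m$-separated by $Ant(x,y)\setminus\{x,y\}$.

**Markov Inclusion.** Let $G$ be a mixed graph whose vertex set contains $V$. We denote by $\mathcal I(G)$ the set of triples $(u,v,Z)$ over $V$ such that $Z$ $m$-separates $u$ and $v$ in $G$. Separation of sets is defined pairwise, so these triples determine all CIs over $V$.

**Problem 2.2** (MAG-INCLUSION).

*Instance:* A MAG $H$ on $V$, and a mixed graph $G$ on $n$ vertices that include $V$, with no arrowhead at an endpoint of an undirected edge.

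*Question:* Is $\mathcal I(H)\subseteq\mathcal I(G)$?

The condition on $G$ holds for all ancestral graphs and for all graphs without undirected edges, cyclic or not. Runtimes refer to the word RAM with $O(\log n)$-bit words.

## 3 HISTORY

A path $\langle x,q_1,\dots,q_p,b,y\rangle$ with $p\ge1$ is *discriminating* for $b$ if $x$ and $y$ are nonadjacent and each $q_i$ is a collider and a parent of $y$. Spirtes and Richardson [1996] used these paths in the first criterion for Markov equivalence of MAGs, the SRC. Polynomial-time tests followed [Ali et al., 2009, Hu and Evans, 2020]. Our starting point is the following result.

**Theorem 3.1** ([Wienöbst et al., 2022, Theorems 4.2 and 5.2]). *Two MAGs are Markov equivalent exactly if they agree in their adjacencies and unshielded colliders, and neither has a discriminating path ending in $b\leftrightarrow y$ while the other contains $b\to y$. This can be tested in time $O(n^3)$, and in expected time $O(n\Delta^2)$ for maximum degree $\Delta$.*

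Inclusion of DAG models was studied by Kočka et al. [2001] and characterized through edge additions and reversals by Chickering [2002]. For MAGs with a common skeleton, inclusion already implies equivalence [Hu and Evans, 2024, Lemma 3.2]. For different skeletons one can use the work of Sadeghi and Lauritzen [2014]. They proved that $m$-separation defines a compositional graphoid, and that for such models the pairwise and global Markov properties of a MAG coincide. In our setting this means the following.

**Theorem 3.2** ([Sadeghi and Lauritzen, 2014]). *$\mathcal I(H)\subseteq\mathcal I(G)$ holds if, and only if, all $x,y$ that are nonadjacent in $H$ are $m$-separated in $G$ by $Ant(x,y)\setminus\{x,y\}$.*

This gives a test with $O(n^2)$ separation queries and runtime $O(n^4)$. Van Ommen [2024] gave a randomized algebraic inclusion test that applies to MAGs without undirected edges. It solves one linear system per vertex, which amounts to $O(n^{\omega+1})$ field operations.

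## 4 A CRITERION FOR THE MARKOV INCLUSION OF MAGS

The proofs in this section make no use of the condition on $G$ in Problem 2.2. We begin with a version of Theorem 3.2 that records where an obstruction occurs.

**Definition 4.1.** *A* violation *is a walk in $G$ that joins distinct vertices $x,y\in V$, nonadjacent in $H$, and is open given $Ant(x,y)$. We call $Ant(x,y)$ its* base. *A violation is* minimal *if its base is inclusion-minimal among all violations and it is a shortest violation with this base.*

**Lemma 4.2.** *Let $A$ be anterior, and let $\pi$ be a walk in $G$ between distinct $u,v\in A$ that is open given $A$. Then $u$ and $v$ are collider connected in $H[A]$, or a subwalk of $\pi$ is a violation whose base is contained in $A$.*

*Proof.* Call a set of positions *admissible* if it consists of both ends and some colliders, and the subwalk between any two consecutive members $a,b$ has all its colliders in $Ant(a,b)$. Such a subwalk is open given $Ant(a,b)$, since its non-colliders lie outside $A$. The ends together with all colliders form an admissible set.

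Take a smallest admissible set, with vertices $u=a_0,\dots,a_k=v$. For $0<i<k$ we have $a_i\notin Ant(a_{i-1},a_{i+1})$, as otherwise this position could be dropped. In particular, consecutive vertices are distinct. If two consecutive vertices are nonadjacent in $H$, the subwalk between them is the required violation. Otherwise $a_0,\dots,a_k$ is a walk in $H[A]$. A tail at an inner $a_i$ would put $a_i$ into $Ant(a_{i-1},a_{i+1})$, so all inner positions of this walk are colliders. ∎

**Corollary 4.3.** *$\mathcal I(H)\subseteq\mathcal I(G)$ if, and only if, there is no violation.*

*Proof.* A violation between $x$ and $y$ has a subwalk between them with no inner occurrence of $x$ or $y$. This subwalk is open given $Ant(x,y)\setminus\{x,y\}$, so inclusion fails by (P2).

Conversely, suppose that there is no violation, and let a walk in $G$ between distinct $u,v\in V\setminus Z$ be open given $Z\subseteq V$. Put $A=Ant(\{u,v\}\cup Z)$ and cut the walk at all non-colliders in $A$. Each piece is open given $A$. By Lemma 4.2, its ends are equal or collider connected in $H[A]$. No cut vertex lies in $Z$. By Fact 2.1, $Z$ does not $m$-separate $u$ and $v$ in $H$. ∎

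The key step is to show that a much larger class of walks, which need not be open, also refutes inclusion.

Call $(x,y)$ a *free pair* if $x$ and $y$ are nonadjacent in $H$, $x\notin Ant(y)$ and $y\notin Ant(x)$. For a free pair we write
$$A=Ant(x,y),\qquad B=Ant(x)\cap Ant(y),\qquad X=Ant(x)\setminus B,\qquad Y=Ant(y)\setminus B .$$
A position on a walk from $x$ to $y$ has *side* $X$ or $Y$ if its vertex lies in that set. The other positions are *unsided*. List the sided positions in order. A *run* is a maximal interval of this list whose members have the same side.

**Definition 4.4.** *For a free pair $(x,y)$, a walk in $G$ from $x$ to $y$ is* alternating *if*

*(i) every unsided position is open given $A$, and*

*(ii) every run consists only of colliders or only of non-colliders, where the two ends of the walk count as colliders.*

**Lemma 4.5.** *Every alternating walk has two consecutive runs such that the subwalk they span contains a violation with base contained in $A$. If this base equals $A$, then each of the two runs is a collider run or contains only vertices $v$ with $Ant(v)\in\{Ant(x),Ant(y)\}$.*

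*Proof.* For each run $R$ we choose a vertex $a_R$ of $R$ and an anterior set $S_R$.

- For a collider run, choose $a_R$ with $Ant(a_R)$ inclusion-maximal, and put $S_R=Ant(R)$. For the first run choose $x$, and for the last run choose $y$.
- For a non-collider run, choose $a_R$ with $Ant(a_R)$ inclusion-minimal, and put $S_R=Ant(a_R)$.

Let $R$ and $R'$ be consecutive runs, in either order, with sides $X$ and $Y$. The set $A'=B\cup S_R\cup S_{R'}\subseteq A$ is anterior, and
$$A'\cap X\subseteq S_R,\qquad A'\cap Y\subseteq S_{R'}.\tag{1}$$

Select a position in $R$ as follows. In a collider run, take an occurrence of $a_R$. In a non-collider run, take the position closest to $R'$ whose vertex lies in $S_R$. In both cases the selected vertex $a$ satisfies $Ant(a)=Ant(a_R)$. Select $a'$ in $R'$ in the same way.

The subwalk between the selected positions is open given $A'$. Indeed, its colliders lie in $B$ or in a collider run among $R,R'$. Its unsided non-colliders lie outside $A$. Its sided non-colliders lie outside $A'$ by (1) and the selection. Hence Lemma 4.2 applies.

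*Claim. If $a$ and $a'$ are collider connected in $H[A']$, then $a_R$ and $a_{R'}$ are joined by a bidirected path in $H[A]$.*

First, $a$ has no child $c\in A'$ in $H$. Such a child cannot lie in $Ant(y)$, because $a\notin Ant(y)$. So $c\in S_R$. By (P1), $Ant(a_R)=Ant(a)\subsetneq Ant(c)$. For a collider run this contradicts the maximality of $Ant(a_R)$. For a non-collider run it contradicts $c\in Ant(a_R)$.

Now take a collider path from $a$ to $a'$ in $H[A']$. Its first edge is not directed out of $a$. It is not undirected either: its second vertex would then not be a collider, so it would be $a'$, giving $a\in Ant(a')\subseteq Ant(y)$. Hence the path has an arrowhead at $a$, and likewise at $a'$. So it is bidirected.

Because of this arrowhead, $a$ has no undirected edge. As $a$ also has no child in $Ant(a_R)\subseteq A'$, the relation $a\in Ant(a_R)$ forces $a=a_R$. Likewise $a'=a_{R'}$. This proves the claim.

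If the claim applied to all pairs of consecutive runs, then $x$ and $y$ would be joined by a bidirected walk in $H[A]$, contrary to (P2). So for some pair, Lemma 4.2 gives a violation with base contained in $A'$.

If this base is $A$, then $x\in S_R$ by (1). For a non-collider run $R$ this means $Ant(a_R)=Ant(x)$. By minimality, $Ant(v)=Ant(x)$ for all $v$ in $R$. The same argument applies to $R'$ and $y$. ∎

**Theorem 4.6** (Inclusion criterion). *$\mathcal I(H)\subseteq\mathcal I(G)$ if, and only if, $G$ contains no walk between distinct $x,y\in V$ such that*

*(I) $x$ and $y$ are nonadjacent in $H$,*

*(II) for every collider $q$ of the walk, $H$ contains $q\to y$ or $q-y$, and*

*(III) no non-collider of the walk lies in $Ant(x,y)$.*

*Moreover, every minimal violation has this form for a suitable naming of its ends.*

*Proof.* A walk with (I)–(III) is a violation. By Corollary 4.3, it suffices to prove the last sentence. Let $\pi$ be a minimal violation with ends $x,y$ and base $A$. No proper subwalk of $\pi$ is a violation with base contained in $A$. In particular, $x$ and $y$ do not occur at inner positions.

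We first show that the colliders all lie in $Ant(x)$ or all lie in $Ant(y)$. This is clear unless $(x,y)$ is free. So let the pair be free, and suppose that $\pi$ has colliders on both sides. All sided inner positions are colliders. Hence two colliders of different sides have no sided position between them. Let $\rho$ be the subwalk that joins them.

Replace $\rho$ by the walk that traverses $\rho$ forwards, backwards, and forwards again. Both turning points are colliders, so the resulting walk is alternating. Each turning point is a run on its own. Therefore any two consecutive runs span a proper subwalk of $\pi$ or the reverse of one. Lemma 4.5 now contradicts the minimality of $\pi$.

We may thus assume that all colliders lie in $Ant(y)$. For a collider $q$, the subwalk from $q$ to $y$ is open given $Ant(q,y)=Ant(y)$. It is not a violation, so $q$ and $y$ are adjacent in $H$. By (P1), their edge has a tail at $q$. ∎

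**Example 1.** Let $G$ and $H$ be MAGs. The familiar obstructions to equivalence are walks of the above form with at most one non-collider.

- An edge of $G$ that is missing in $H$ is such a walk.
- Let $\langle x,b,y\rangle$ be unshielded in both graphs. If $b$ is a collider only in $G$, then (II) holds, possibly after exchanging $x$ and $y$. If it is a collider only in $H$, then (III) holds by (P1).
- Let $\langle x,q_1,\dots,q_p,b,y\rangle$ be discriminating in both graphs, so that the $q_i$ satisfy (II). If $b$ is a collider only in $G$, then $H$ contains $b\to y$ [Wienöbst et al., 2022, Fact 4.1]. If it is a collider only in $H$, then $b\notin Ant(x,y)$ by (P2).

**Example 2.** Let $G$ be the path $x\leftarrow u\leftrightarrow v\to y$. Let $H$ have a bidirected edge between every pair except $\{x,y\}$. None of the obstructions of Example 1 occurs. Yet the path satisfies (I)–(III), and indeed $x$ and $y$ are marginally separated only in $H$.

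**Example 3.** In Example 2, replace $u\leftrightarrow y$ in $H$ by $u\to y$. Now (III) fails, and the only CI of $H$, that $u$ separates $x$ and $y$, holds in $G$. If we also replaced $v\leftrightarrow x$ by $v\to x$, the path would have four runs and contain no violation. This is consistent with Lemma 4.5, because $H$ would no longer be maximal.

We will obtain alternating walks by joining a walk out of $x$ to a walk out of $y$.

**Corollary 4.7.** *Let $(x,y)$ be free. Split the positions of a walk from $x$ to $y$ into a nonempty prefix and a nonempty suffix. Suppose that the inner positions in the prefix are open given $Ant(x)$, and that those in the suffix are open given $Ant(y)$. If the last sided position of the prefix and the first sided position of the suffix have different sides, then the walk is alternating and contains a violation.*

*Proof.* Unsided colliders lie in $B$, and unsided non-colliders lie outside $A$. In the prefix, positions of side $X$ count as colliders and positions of side $Y$ are non-colliders. In the suffix the roles are exchanged. No run meets both parts, so Lemma 4.5 applies. ∎

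## 5 TESTING MARKOV INCLUSION ALGORITHMICALLY

Condition (III) depends on both ends of the walk, so a single search from $y$ cannot enforce it. We nevertheless search only once per vertex, and then compare two searches in time $O(n)$.

The searches are the usual reachability computations for $m$-connection [Shachter, 1998, Wienöbst et al., 2025]. The *state* of a position is the triple $(v,\mu,\nu)$, where $v$ is its vertex and $\mu,\nu$ are the marks at $v$ of the preceding and the following edge. *Start states* have $\mu=\circ$, and *end states* have $\nu=\circ$. The *state graph* has an arc $(u,\mu,\nu)\to(v,\mu',\nu')$ whenever $G$ has an edge with mark $\nu$ at $u$ and mark $\mu'$ at $v$. It has $O(n)$ states. Its directed walks from start states to end states correspond to the walks of $G$.

For $x\in V$, let $F_x$ consist of the start states at $x$ and all states that can be reached from them by entering only inner states that are open given $Ant(x)$. Fix a search forest for $F_x$, rooted at the start states. Let $L_x$ be the mirror image of $F_x$, obtained by exchanging the two marks of each state. The mirrored forest leads from every state in $L_x$ to an end state at $x$. For every state $\sigma$, put
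$$\mathrm{in}_x(\sigma)=\#\{\text{arcs from }F_x\text{ to }\sigma\},\qquad \mathrm{out}_x(\sigma)=\#\{\text{arcs from }\sigma\text{ to }L_x\}.$$

For a free pair $(x,y)$ we define two labelings.

- For $\sigma\in F_x$, let $f(\sigma)$ be the side of the last sided state on the forest path from $x$ to $\sigma$.
- For $\tau\in L_y$, let $g(\tau)$ be the side of the first sided state on the forest path from $\tau$ to $y$.

Both paths include their ends. Let $N_{XY}$ be the number of arcs $\sigma\to\tau$ from $F_x$ to $L_y$ with $f(\sigma)=X$ and $g(\tau)=Y$, and define $N_{YX}$ analogously. Although there may be $\Theta(n^2)$ arcs, the difference of these numbers is a sum of $O(n)$ terms:
$$N_{XY}-N_{YX}=\sum_{\sigma\in F_x:\,f(\sigma)=X}\mathrm{out}_y(\sigma)\;-\sum_{\tau\in L_y:\,g(\tau)=X}\mathrm{in}_x(\tau).\tag{2}$$
Lemma 4.5 will rule out cancellation in (2) for the ends of a minimal violation.

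```
input : an instance (H, G) of MAG-INCLUSION
output: whether I(H) ⊆ I(G)

1  foreach x in V: compute Ant(x), F_x with its forest, in_x and out_x
2  foreach ordered pair (x, y) of distinct vertices nonadjacent in H:
3      if y is in Ant(x):
4          if an arc leads from F_x to an end state at y: return No
5      if (x, y) is free:
6          compute f and g
7          if an arc leads from some σ in F_x with f(σ) = X
               to an end state at y: return No
8          if the right-hand side of (2) is nonzero: return No
9  return Yes
```
**Algorithm 1:** Checking the inclusion criterion.

**Theorem 5.1.** *Algorithm 1 decides MAG-INCLUSION in time $O(n^3)$. If inclusion fails, a triple in $\mathcal I(H)\setminus\mathcal I(G)$ can be found within the same time.*

*Proof.* Suppose that the algorithm returns No. In line 4, the forest path together with the arc is a violation. In line 7, it satisfies Corollary 4.7, with the end state as suffix. In line 8, some arc $\sigma\to\tau$ from $F_x$ to $L_y$ has $f(\sigma)\ne g(\tau)$. Together with the two forest paths, it satisfies Corollary 4.7. In each case there is a violation, so the answer is correct.

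Now suppose that the algorithm returns Yes although inclusion fails. Let $\pi$ be a minimal violation. By Theorem 4.6, we can name its ends $x,y$ so that all its colliders lie in $Ant(x)$. The pair is free, since otherwise line 4 would reject $(x,y)$ or $(y,x)$.

*Step 1: $N_{YX}=0$.* Otherwise, an arc counted by $N_{YX}$ and its two forest paths form an alternating walk. Consider the two consecutive runs given by Lemma 4.5. The violation they span has base $A$, by the minimality of $\pi$.

Within the prefix, and within the suffix, collider runs and non-collider runs alternate. The two runs at the junction are both non-collider runs. So one of our two runs is a non-collider run. The algorithm also examines $(y,x)$, so by symmetry we may assume that this run lies in the prefix and has side $Y$. By Lemma 4.5, its first vertex $y'$ has $Ant(y')=Ant(y)$.

We check that $(x,y')$ is a free pair with the same sets $X$ and $Y$. Neither of $x,y'$ is anterior to the other, so an edge between them would be bidirected. If $y'=y$, there is no edge. If $y'\neq y$, then $y$ and $y'$ are anterior to each other. By (P1), $y'$ then has an undirected edge, and hence no bidirected one.

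The forest predecessor of the first state of the run has label $X$, and it has an arc to an end state at $y'$. So line 7 rejects $(x,y')$, a contradiction.

*Step 2.* Line 8 does not reject, so $N_{XY}=0$ as well. Therefore
$$f(\sigma)=g(\tau)\quad\text{for every arc }\sigma\to\tau\text{ from }F_x\text{ to }L_y.\tag{3}$$
Let $\sigma_0,\dots,\sigma_k$ be the states of $\pi$ from its last position of side $X$ to its end $y$. As $\pi$ is open given $Ant(x)$, we have $\sigma_0,\dots,\sigma_{k-1}\in F_x$. The states $\sigma_1,\dots,\sigma_{k-1}$ are unsided and hence also open given $Ant(y)$. So $\sigma_1,\dots,\sigma_k\in L_y$.

For $0<i<k$, let $\sigma'$ be the forest predecessor of $\sigma_i$ in $F_x$. Then $f(\sigma_i)=f(\sigma')=g(\sigma_i)$ by (3). Applying (3) along $\pi$ gives
$$X=f(\sigma_0)=g(\sigma_1)=f(\sigma_1)=\dots=g(\sigma_k)=Y,$$
a contradiction.

Regarding the runtime, line 1 takes $O(n^2)$ per vertex. Lines 3–8 take $O(n)$ per pair, because each labeling is computed by one traversal of a forest.

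After a rejection, a scan of the arcs yields a walk of length $O(n)$ that contains a violation. Testing all its subwalks takes time $O(n^3)$. The ends $a,b$ of a violation give the triple $(a,b,Ant(a,b)\setminus\{a,b\})$. ∎

## 6 A SUBCUBIC APPROACH TO INCLUSION TESTING

Algorithm 1 computes $\Theta(n)$ labels for each pair. To avoid this, we assign numbers to each vertex separately, in such a way that the labels of a pair are the outcomes of comparing these numbers.

**Theorem 6.1.** *For every $\varepsilon>0$, MAG-INCLUSION can be decided by a randomized algorithm in time $O(n^{(3+\omega)/2+\varepsilon})$ with error probability at most $1/n$.*

**An Undirected Form of the Criterion.** Construct $G^+$ from $G$ as follows. For every vertex $v$, add a *new* vertex $\hat v$, move all arrowheads at $v$ to $\hat v$, and add the edge $\hat v\to v$. Thus $u\to v$ becomes $u\to\hat v$, and $u\leftrightarrow v$ becomes $\hat u\leftrightarrow\hat v$. The vertices of $G$ are called *old*.

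A violation in $G^+$ yields one in $G$ when the edges $\hat v\to v$ are contracted. To see this, let $A$ be its base. An inner position $v$ of the contracted walk comes from a block of occurrences of $v$ and $\hat v$. It is a collider exactly if the block begins and ends with $\hat v$. If $v\in A$, this is the case, because every occurrence of $v$ is a collider. If $v\notin A$, it is not the case, because such a block would contain a collider outside $A$.

Let $\Gamma$ be the skeleton of $G^+$. We call its $2n$ vertices *nodes*. A vertex $x\in V$ *flags* the old nodes in $Ant(x)$ and the new nodes $\hat v$ with $v\in An_G(Ant(x))$. Define:

- $T_x$, the set of old nodes not flagged by $x$ and new nodes flagged by $x$;
- $C_x$, the component of $x$ in $\Gamma[T_x\cup\{x\}]$.

For a free pair $(x,y)$, a node has *side* $X$ if only $x$ flags it, and side $Y$ if only $y$ flags it. On old nodes this agrees with Section 4. A node is sided exactly if it lies in precisely one of $T_x,T_y$. On walks in $G^+$, positions at new vertices remain unsided.

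A *bridge* is a path $s_0,\dots,s_k$ in $\Gamma$ such that $s_0\in C_x$ and $s_k\in C_y$ are sided, their sides differ, and all inner nodes lie in $T_x\cap T_y$.

**Lemma 6.2.** *Inclusion fails if, and only if,*

*(a) for some $x$, a vertex $y\in Ant(x)\setminus\{x\}$ that is nonadjacent to $x$ in $H$ has a $\Gamma$-neighbor in $C_x$, or*

*(b) some free pair has a bridge.*

*Proof.* Suppose that inclusion fails. Let $\pi$ be a minimal violation, with ends named so that its colliders lie in $Ant(x)$. If the pair is not free, we may also assume $y\in Ant(x)$. Lift $\pi$ to a walk from $x$ to $y$ in $\Gamma$, inserting an edge between $v$ and $\hat v$ only where necessary.

The old inner nodes of the lift come from non-colliders, so they lie in $T_x\cap T_y$. A new node $\hat v$ comes from an arrowhead at $v$. Continue along $\pi$ in the direction of this arrowhead. As $G$ has no arrowhead at an endpoint of an undirected edge, we follow directed edges until we reach a collider or an end. So $x$ flags $\hat v$, except possibly when we reach the end $y$. In that case $y$ flags $\hat v$ and all later new nodes.

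If $y\in Ant(x)$, all inner nodes of the lift lie in $T_x$, and (a) holds. Otherwise, let $t$ be the first node of side $Y$ on the lift, and let $s$ be the last node of side $X$ before it. The inner nodes before $t$ lie in $T_x$, and the inner nodes from $t$ onwards lie in $T_y$. Thus $s\in C_x$ and $t\in C_y$, and the nodes between them lie in $T_x\cap T_y$. Shortening this segment to a path gives a bridge.

For the converse, we turn walks in $\Gamma$ into suitable walks in $G^+$. An *$x$-excursion* at a new node of $T_x$ follows a directed path in $G^+$ up to its first vertex in $Ant(x)$, and returns the same way. At an old node of $T_x$, the $x$-excursion is the node itself.

If an inner node of a walk is replaced by an $x$-excursion, all resulting positions are open given $Ant(x)$, with one exception: an old node $v$ whose two neighbors on the walk are both $\hat v$. In that case, provided that $\hat v\in T_x$, we use for $v$ an $x$-excursion at $\hat v$ with its two ends removed. Its positions are then open as well.

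In case (a), we insert $x$-excursions into a path from $x$ through $C_x$ to $y$. This gives a violation in $G^+$.

In case (b), concatenate a path from $x$ to $s_0$ in $C_x$, the bridge, and a path from $s_k$ to $y$ in $C_y$. The exception can arise only at $s_0$ or $s_k$, and there the proviso holds for $x$ or $y$, respectively. Define the *side of an excursion* as the side of its first vertex in $X\cup Y$, if there is one. This is also its last such vertex.

The $x$-excursion at $s_0$ has the side of $s_0$. This is clear if $s_0$ is old, where for $s_0=x$ we take the start position itself. If $s_0$ is new, then only $x$ flags it, so its excursion reaches $Ant(x)$ and avoids $Ant(y)$. Likewise, the $y$-excursion at $s_k$ has the side of $s_k$.

At an old inner node of the bridge, neither excursion has a side. At a new inner node, take an $x$-excursion and a $y$-excursion, and let $h$ and $h'$ be their first vertices in $A$. There are two cases.

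- Suppose $h\in X$ and $h'\in Y$. Insert both excursions at this node, the $x$-excursion first. Use $x$-excursions at all earlier inner nodes of the walk and $y$-excursions at all later ones. Corollary 4.7, applied to $G^+$, gives a violation.
- Otherwise $h\in Ant(y)$ or $h'\in Ant(x)$, say the former. Turning back at $h$ gives a $y$-excursion that agrees in side with the $x$-excursion: both have side $Y$ if $h\in Y$, and neither has a side if $h\in B$.

We may thus assume that at each inner node of the bridge the two excursions agree in side. The sides at $s_0$ and $s_k$ differ. So there are $i<j$ such that the excursions at $s_i$ and $s_j$ have different sides and those between them have none. Use $x$-excursions up to $s_i$ and $y$-excursions after it. Corollary 4.7 again gives a violation in $G^+$, and hence in $G$. ∎

**Rankings.** For $x,y\in V$ and $s\in T_x\cap T_y$, let $K_{xy}(s)$ be the component of $s$ in $\Gamma[T_x\cap T_y]$.

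**Definition 6.3.** *A* ranking *assigns a number $r(x,s)\in\{1,\dots,n\}$ to every $x\in V$ and $s\in T_x$, such that for all $x,y\in V$ and $s\in T_x\cap T_y$:*

*(R1) if $r(x,s)>r(y,s)$, then $K_{xy}(s)$ has a neighbor flagged by $x$ and not by $y$;*

*(R2) if $r(x,s)=r(y,s)$, then $x$ and $y$ flag the same neighbors of $K_{xy}(s)$.*

For $s\notin T_x$, we put $r(x,s)=n+1$ if $s$ is old and $r(x,s)=0$ if $s$ is new. Let $\ell_{xy}(s)=1$ if $r(x,s)>r(y,s)$, and $\ell_{xy}(s)=0$ otherwise.

**Lemma 6.4.** *Given a ranking, a free pair $(x,y)$ has a bridge if, and only if, $\Gamma$ has an edge between some $s\in C_x$ and $t\in C_y$ with $\ell_{xy}(s)\ne\ell_{xy}(t)$.*

*Proof.* By the extension of $r$, the label $\ell_{xy}$ is $1$ on side $X$ and $0$ on side $Y$. On a bridge, $s_0,\dots,s_{k-1}\in C_x$ and $s_1,\dots,s_k\in C_y$, and the label changes along some edge.

Now assume that there is no bridge, and let $s\in C_x$ and $t\in C_y$ be adjacent. If both are sided, they have the same side. Otherwise, one of them lies in a component $K$ of $\Gamma[T_x\cap T_y]$, and the other lies in $K$ or is a sided neighbor of $K$. Moreover, $K\subseteq C_x\cap C_y$.

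A path from $x$ to $K$ in $C_x$ shows that $K$ has a sided neighbor in $C_x$. Likewise, it has one in $C_y$. Every sided neighbor of $K$ lies in $T_x$ or $T_y$, and hence in $C_x$ or $C_y$. As there is no bridge through $K$, all these neighbors have the same side. By (R1) and (R2), all nodes of $K$ carry the label of that side. So $\ell_{xy}(s)=\ell_{xy}(t)$. ∎

To compute a ranking, we grow the components of all graphs $\Gamma[T_x]$ simultaneously, by random merging with matrix products. Nogler et al. [2026] use this approach to find the components of many induced subgraphs. Here we must also keep the different subgraphs comparable. We do so with shared coins and with repeated lexicographic ranking in the style of Karp et al. [1972].

**Lemma 6.5.** *A ranking and the components of all $\Gamma[T_x]$ can be computed in time $O(n^{(3+\omega)/2+\varepsilon})$ with error probability $O(n^{-2})$.*

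*Proof.* Fix an order of the nodes. For each $x$ we maintain a partition of $T_x$ into connected *$x$-clusters*, and we maintain a table $r$. Call $s\in T_x\cap T_y$ *tied* for $x,y$ if $r(x,s)=r(y,s)$. We preserve (R1) and the following invariant.

(R3) *If $s$ is tied, then $x$ and $y$ flag the same neighbors of $s$, and the $x$-cluster of $s$ equals its $y$-cluster.*

To *rank by* a sequence means that, for each $s$, we sort all $x$ with $s\in T_x$ lexicographically by this sequence and store the ranks in $r(\cdot,s)$. Equal sequences receive equal ranks.

Initially the clusters are singletons, and we rank by the 0/1 sequence that records which neighbors of $s$ are flagged by $x$. This establishes (R1) and (R3). There are two refinement steps.

- A *neighbor step* ranks by $r(x,s)$, followed by the values $r(x,t)$ for the neighbors $t$ of $s$, in node order.
- A *cluster step* ranks by $r(x,s)$, followed by the values $r(x,t)$ for the nodes $t$ of the $x$-cluster of $s$, in node order.

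Both steps keep all strict inequalities, so they preserve (R3). Suppose that a step breaks a tie at $s$ in favor of $x$. By (R3), the two sequences are indexed by the same nodes, and they agree at nodes outside $T_x\cap T_y$. The first difference therefore occurs at some $t\in K_{xy}(s)$ with $r(x,t)>r(y,t)$. So (R1) for $t$ gives (R1) for $s$.

A *round* first performs five steps in the order cluster, neighbor, cluster, neighbor, cluster. It then colors each node red or blue by a fair coin, using the same coins for all $x$. A cluster takes the color of its smallest node. Every red $x$-cluster selects its smallest outside neighbor in $T_x$, if there is one. If that node lies in a blue cluster, the red cluster joins this blue cluster.

We check that merging preserves (R3). A node that is tied after a cluster step had its whole cluster tied before that step. A node that is tied after a neighbor step was tied before it, along with all its neighbors in $T_x$.

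Let $s$ be tied after the five steps, and let $D$ be its cluster. Then, before these steps, all nodes were tied in all $x$-clusters within distance two of $D$, where distance is measured between adjacent clusters. By (R3), these clusters are also $y$-clusters, and they have the same neighbors in $T_x$ as in $T_y$. So they have the same colors and make the same selections for $x$ and for $y$. The new cluster of $s$ is either $D$, or a blue cluster equal or adjacent to $D$ together with the red clusters that join it. It is therefore the same for $x$ and $y$.

In each round, a cluster that is not yet a component joins another with probability $1/4$. After $k$ rounds, the expected total number of such clusters is at most $2n^2(3/4)^k$. So after $O(\log n)$ rounds, all clusters are components with probability at least $1-n^{-2}$.

We finish with one more cluster step. If $s$ is still tied, its whole component was tied before this step. By (R3), this component is $K_{xy}(s)$, and (R2) follows.

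It remains to implement a round. Divide the nodes into $O(\sqrt n)$ consecutive blocks of size $O(\sqrt n)$. For any table $p$ of $O(\log n)$-bit integers, consider the *block sums*
$$\sum_{t\in J,\ t\text{ adjacent to }s}p(x,t)\qquad\text{for all }x,\ s\text{ and blocks }J.\tag{4}$$
For each block, these form a matrix product that splits into $O(n)$ products of size $O(\sqrt n)$. The total time is $O(n^{(3+\omega)/2+\varepsilon})$.

*Neighbor steps.* Draw independent uniform numbers $z(t)\in\{1,\dots,n^6\}$ and compute (4) for $p(x,t)=z(t)r(x,t)$. Two sequences that differ within a block have the same block sum with probability at most $n^{-6}$. Over all steps there are $O(n^{3.5}\log n)$ such events. Unless one occurs, we can compare two sequences in time $O(\sqrt n)$: find the first block with different sums, and scan it. All sorts together take time $O(n^{2.5}\log n)$. The initial ranking is computed in the same way.

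*Cluster steps.* The sequences of all clusters have total length $O(n^2)$. We sort them once and replace them by their ranks. The step then takes time $O(n^2\log n)$.

*Selections.* Number the $x$-clusters, and let $i_x(t)$ be the number of the cluster of $t$. Compute (4) for the tables $1$, $i_x(t)$ and $i_x(t)^2$, each set to zero outside $T_x$. This gives, for each block, the sum of $(i_x(t)-i_x(s))^2$ over the neighbors $t\in T_x$ of $s$ in that block. Scanning the first block with a nonzero sum finds the smallest neighbor of $s$ in another cluster. We then take the minimum over each cluster. The scans cost $O(n^{2.5})$ in total.

Logarithmic factors are absorbed in $n^\varepsilon$. ∎

*Proof of Theorem 6.1.* The sets $Ant(x)$ and $An_G(Ant(x))$ are obtained with $O(\log n)$ Boolean matrix products. Apply Lemma 6.5. The set $C_x$ consists of $x$ and the components of $\Gamma[T_x]$ adjacent to it. Let $c_x$ be its indicator function. One Boolean product checks condition (a) of Lemma 6.2.

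For condition (b), draw an independent uniform weight $w(s,t)\in\{1,\dots,n^4\}$ for each *ordered* pair of adjacent nodes, and put $w(s,t)=0$ for all other pairs. Define
$$\delta(x,y)=\sum_{s,t}w(s,t)\,c_x(s)\,c_y(t)\,\bigl(\ell_{xy}(s)-\ell_{xy}(t)\bigr).$$
For a free pair without a bridge, $\delta(x,y)=0$ by Lemma 6.4. For a free pair with a bridge, $\delta(x,y)$ is a nonzero linear form in the weights, so it vanishes with probability at most $n^{-4}$. We answer Yes if (a) fails and $\delta$ vanishes on all free pairs.

To evaluate $\delta$, compute $\alpha_y(s)=\sum_t w(s,t)c_y(t)$ and $\beta_x(s)=\sum_t c_x(t)w(t,s)$ by two matrix products. Then
$$\delta(x,y)=\sum_s\ell_{xy}(s)\,c_x(s)\,\alpha_y(s)-\sum_s\ell_{xy}(s)\,\beta_x(s)\,c_y(s).$$
Both sums have the form $\sum_{s:\,r(x,s)>r(y,s)}P(x,s)Q(y,s)$. We evaluate them by the method of Matoušek [1991] for dominance products.

For each $s$, sort a left and a right copy of every vertex by $r(\cdot,s)$, placing left copies first among equal values. Then $r(x,s)>r(y,s)$ holds exactly if the left copy of $x$ comes after the right copy of $y$. Cut the list into $b$ buckets of size $O(n/b)$. Pairs within a bucket are handled directly, in total time $O(n^3/b)$.

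The remaining terms form one matrix product whose inner index $(s,j)$ takes $O(nb)$ values. The left factor has the entry $P(x,s)$ if the left copy of $x$ is in bucket $j$. The right factor has the entry $Q(y,s)$ if the right copy of $y$ is in a bucket before $j$. All other entries are zero. This product costs $O(bn^{\omega+\varepsilon})$, and $b=\lceil n^{(3-\omega)/2}\rceil$ gives the claimed time.

The total error probability is $O(n^{-2})$. This is at most $1/n$ once $n$ exceeds a constant, and smaller instances are solved by Algorithm 1. ∎

With $\omega<2.372$, the runtime is $O(n^{2.69})$. The bound $\omega\le 9/4$ announced by OpenAI [2026] would lower it to $O(n^{21/8+\varepsilon})$.

## 7 RELATED PROBLEMS

Applying Theorem 4.6 in both directions characterizes Markov equivalence of MAGs, including those with undirected edges. Two runs of either algorithm therefore determine whether two MAG models are equal, strictly nested, or incomparable.

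The scope for faster inclusion tests is limited by triangle detection.

**Proposition 7.1.** *Triangle detection in graphs with $n$ vertices reduces in time $O(n^2)$ to an instance of MAG-INCLUSION with $3n$ vertices, in which $G$ is a DAG and $H$ has only bidirected edges.*

*Proof.* By taking three copies of the vertex set, we may assume that the input is tripartite, with parts $U,W,U'$. Let $G$ consist of the input edges incident to $W$, directed away from $W$. Let $H$ have a bidirected edge between any two vertices, except for the pairs in $U\times U'$ that are input edges. Then $H$ is a MAG with $Ant(v)=\{v\}$ for all $v$.

A walk as in Theorem 4.6 has no collider, by (II). So it has the form $u\leftarrow w\to u'$ for an input edge $uu'$. Conversely, every such walk satisfies (I)–(III). Hence inclusion fails exactly if there is a triangle. ∎

Under the hypothesis that triangle detection requires time $n^{\omega-o(1)}$, the same holds for MAG-INCLUSION. Moreover, a combinatorial test with runtime $O(n^{3-\varepsilon})$ would yield a truly subcubic combinatorial algorithm for Boolean matrix multiplication [Vassilevska Williams and Williams, 2018]. In this conditional sense, the exponent of Algorithm 1 is optimal among combinatorial algorithms.

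## 8 CONCLUSIONS

We extended the constructive criterion and the cubic test for Markov equivalence of MAGs to Markov inclusion, where only one of the two graphs has to be a MAG. With randomization and fast matrix multiplication, the general problem can be solved in time $O(n^{2.69})$.

Three questions remain open. The first is to close the gap between the exponents $\omega$ and $(3+\omega)/2$. The second is to derandomize Theorem 6.1. The third concerns graphs of bounded degree, for which Wienöbst et al. [2022] test equivalence in expected linear time. Our algorithms do not achieve this for inclusion.
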